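\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Variable Duplication and Sifting\\ for Solving Linear Programs with Online Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Ge, Sun and Ye solve a box-constrained linear program (LP) with $m$ rows and $n$ columns by running an online dual method on $K$ shuffled copies of each column, and they use the output to start sifting. We determine the worst-case accuracy of this scheme for bounded data, right-hand sides of order $n$, $m\ge5$ and $n\ge 2000m$. We construct an LP on which both their explicit and their implicit update have error $\Omega(\sqrt{mn/K})$, which is tight. The bound holds for every adaptive rule that picks a scalar stepsize below a generous cap before the next column is drawn, even a rule that knows the LP. It also holds for every solution supported on the accepted columns. We then prove that sifting halves its optimality gap every $m$ rounds, with no dependence on a condition number. Our LP shows that this rate is tight up to the constant in the exponent. After $t$ sifting rounds, where $m\le t\le n/10$, the worst-case gap is $\min\{\sqrt{mn/K},\,n/m\}\cdot2^{-\Theta(t/m)}$.
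\end{abstract}

\section{Introduction}

An LP with very many columns is often solved in two phases. A cheap first-order method finds a rough solution, and an exact method continues from there. Gao, Ge, Sun and Ye \cite{GGSY} proposed an online algorithm for the first phase. They copy every column $K$ times, shuffle the copies and read them one by one, adjusting $m$ dual prices by an explicit (subgradient) or an implicit (proximal) step. Up to logarithms, the output has optimality gap and constraint violation $O(\sqrt{mn/K})$ when $m\le n$. The accepted columns then form the first working set of \emph{sifting} \cite{Bixby}, which repeatedly solves the LP on a working set and adds all columns of positive reduced cost. For this second phase, \cite{GGSY} gives experiments but no bound.

Since the LP is available offline, there are several evident ways to try to do better. One can tune the stepsizes to the instance and change them during the run. One can combine the $K$ copies more carefully, or re-solve the LP on the accepted columns. One can also run a few rounds of sifting. This raises the question:
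\begin{center}
\emph{How much accuracy can tuning, re-solving and sifting add to variable duplication?}
\end{center}
We answer it in the worst case, under the assumptions of \cite{GGSY}. Tuning a bounded scalar stepsize and re-solving gain at most a constant factor. Sifting gains one bit of accuracy per $\Theta(m)$ rounds.

\paragraph{Lower Bounds for Online LP}
The explicit update was analyzed by Li, Sun and Ye \cite{LSY}, and a mirror descent version by Balseiro, Lu and Mirrokni \cite{BLM}. For packing LPs in random order, a competitive ratio $1-\epsilon$ requires capacities $\Omega(\epsilon^{-2}\log m)$ \cite{AWY}, and other algorithms attain this \cite{KRTV,AD}. That lower bound is only logarithmic in $m$, and it does not address streams of duplicates. For i.i.d.\ input, first-order methods can have logarithmic regret under regularity conditions, with constants that depend on the distribution \cite{Beyond,Lyu}. A duplicated LP resembles such input, so these results suggest that good stepsizes might beat $1/\sqrt K$. We show that for the updates of \cite{GGSY} no such gain is uniform over LPs.

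\paragraph{Convergence of Sifting}
Sifting is presented in \cite{GGSY} for LPs in standard form. There it reaches the optimum from a feasible working set within $m$ rounds. The reason is Clarkson's observation \cite{Clarkson} that each non-optimal round adds a member of a fixed optimal basis. The LPs to which the online guarantees apply have the bounds $0\le x\le1$. Their optimal solutions can have $\Theta(n)$ nonzero entries, and the same argument then gives only $n$ rounds.

\paragraph{Contributions}
We assume bounded data and right-hand sides of order $n$. The lower bounds involving $K$ need $m\ge5$ and $n\ge2000m$, and they use matrix entries of both signs.
\begin{itemize}[leftmargin=14pt]
\item For each $(m,n,K)$ we construct one LP on which both updates have error $\Omega(\sqrt{mn/K})$ (\textbf{Theorem \ref{thm:online}}). Each stepsize may depend on the LP and on all earlier columns, and may be as large as $\sqrt{nK/m}/\ln(nK)$. The bound covers every vector supported on the accepted columns. It matches the upper bound of \cite{GGSY}, whose logarithmic terms a known argument removes (\textbf{Lemma \ref{lem:upper}}).
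\item We prove that sifting halves its gap every $m$ rounds (\textbf{Theorem \ref{thm:radon}}). In contrast to standard form, it can need $n/2-1$ rounds to reach the optimum even when $m=2$ (\textbf{Theorem \ref{thm:two}}).
\item On the LP of Theorem \ref{thm:online}, sifting started from the online output still has gap $\Omega(\min\{\sqrt{mn/K},n/m\}\,2^{-30t/m})$ after $t\le n/10$ rounds. For $t\ge m$ this is tight up to the constant in the exponent (\textbf{Theorem \ref{thm:main}}).
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Worst-case error under the conditions above. Here $\mathcal E=\min\{\sqrt{mn/K},\,n/m\}$. The bound of \cite{GGSY} is stated there for $K=O(n)$.}
\smallskip
\begin{tabular}{lccc}
\toprule
Stage & Upper bound in \cite{GGSY} & Upper bound here & Lower bound here\\
\midrule
Online output & $O\big(\frac{m\log n}{K}+\sqrt{\frac nK}\log n+\sqrt{\frac{mn}K}\big)$ & $O\big(\sqrt{\frac{mn}K}\big)$ & $\Omega\big(\sqrt{\frac{mn}K}\big)$\\[3pt]
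Re-solved on its support & --- & $O\big(\sqrt{\frac{mn}K}\big)$ & $\Omega\big(\sqrt{\frac{mn}K}\big)$\\[3pt]
$t$ rounds, $m\le t\le n/10$ & --- & $O(\mathcal E\,2^{-t/m})$ & $\Omega(\mathcal E\,2^{-30t/m})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Other Related Work}
Johnson and Guestrin \cite{JG} prove per-round progress for a working set method on piecewise linear losses. They assume a strongly convex term and design the working set to force that progress. We analyze the ordinary pricing rule and use no curvature. Nemirovski and Yudin \cite{NY} showed that minimizing a convex function of $m$ variables takes $\Omega(m\log(1/\epsilon))$ subgradient queries. Their bound does not apply to sifting, where one round reveals whole columns. We do borrow their idea of combining many small problems so that each query advances only one.

\paragraph{Outline of the Paper}
\textbf{Section \ref{sec:setup}} fixes the model. \textbf{Section \ref{sec:online}} treats the online phase, and \textbf{Section \ref{sec:sifting}} treats sifting and the two phases together. The appendix contains the constructions and all proofs.

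\section{Problem Setup and Assumptions}\label{sec:setup}

\paragraph{Notations}
The norm $\|\cdot\|$ is Euclidean, $[\cdot]_+$ is the coordinatewise positive part, and $\supp x=\{j:x_j\ne0\}$. We write $[n]=\{1,\dots,n\}$ and $N=nK$.

\subsection{Linear Programming and Duality}
We consider
\[
\max\{\ip cx: Ax\le b,\ 0\le x\le 1\},\qquad A=(a_1,\dots,a_n)\in\R^{m\times n},\quad b>0 .
\]
The \emph{reduced cost} of column $j$ at a dual vector $y$ is $r_j(y)=c_j-\ip{a_j}y$. For $W\subseteq[n]$, let $\opt(W)$ be the optimal value when $x_j=0$ is imposed for $j\notin W$. By LP duality,
\[
\opt(W)=\min_{y\ge0}F_W(y),\qquad F_W(y)=\ip by+\sum_{j\in W}[r_j(y)]_+ .
\]
Minimizers of $F_W$ are always taken over $y\ge 0$.

\subsection{Online Algorithms with Duplication}
Let $j_1,\dots,j_N$ be a uniformly random ordering of $K$ copies of each index in $[n]$, and put $d=b/n$. Step $k$ chooses $x^k\in[0,1]$ and sets
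\begin{equation}\label{eq:update}
y^{k+1}=[\,y^k+\gamma_k(a_{j_k}x^k-d)\,]_+ .
\end{equation}
The \emph{explicit} update takes $x^k=1$ if $r_{j_k}(y^k)>0$, and $x^k=0$ otherwise. The \emph{implicit} update takes
\[
y^{k+1}=\arg\min_{y\ge0}\ \ip dy+[r_{j_k}(y)]_++\tfrac1{2\gamma_k}\|y-y^k\|^2
\]
and lets $x^k$ be a Lagrange multiplier of the hinge term. Its optimality conditions give \eqref{eq:update}. Define the \emph{test point} $\tilde y^k$ to be $y^k$ for the explicit update and $y^{k+1}$ for the implicit one. In both cases
\begin{equation}\label{eq:test}
r_{j_k}(\tilde y^k)>0\ \Rightarrow\ x^k=1,\qquad r_{j_k}(\tilde y^k)<0\ \Rightarrow\ x^k=0 .
\end{equation}
The output is $\hat x_j=\frac1K\sum_{k:j_k=j}x^k$.

\subsection{Assumptions}
The assumptions of \cite{GGSY} are the following.
\begin{enumerate}[label=\textbf{A\arabic*:},leftmargin=34pt,itemsep=0pt]
\item $0<\underline d\le d_i\le\bar d$ for every row $i$.
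\item $\|a_j\|_\infty\le\bar a$ and $|c_j|\le\bar c$ for every column $j$.
\item At each $y\ge0$, at most $m$ columns have zero reduced cost.
\end{enumerate}
The symbol $C$ denotes constants that depend only on $\underline d,\bar d,\bar a,\bar c$. Our upper bounds do not use \textbf{A3}.

\subsection{Performance Measure}
The optimality gap and the violation of $x\in[0,1]^n$, and the gap of a set $W$ of columns, are
\[
\rho(x)=\opt([n])-\ip cx,\qquad v(x)=\|[Ax-b]_+\|,\qquad \gap(W)=\opt([n])-\opt(W).
\]

\section{Limits of the Online Phase}\label{sec:online}

\subsection{Upper Bound without Logarithms}
We first record the upper bound that we will match. Its proof combines the estimates of \cite{GGSY} with the treatment of random order by Agrawal and Devanur \cite{AD}.

\begin{lem}\label{lem:upper}
Assume \textbf{A1}, \textbf{A2} and $m\le N$. With $y^1=0$ and $\gamma_k\equiv1/\sqrt{mN}$, either update makes each of $\E[\rho(\hat x)]$, $v(\hat x)$ and $\E[\gap(\supp\hat x)]$ at most $C\sqrt{mn/K}$.
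\end{lem}

\subsection{Lower Bound for Adaptive Stepsizes}

\begin{defn}
A run of the explicit or the implicit update is \emph{admissible} if
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item all coordinates of $y^1$ equal the same number in $[0,1]$;
\item each $\gamma_k$ is a function of the LP, of $j_1,\dots,j_{k-1}$, and of randomness independent of the order;
\item $0<\gamma_k\le\bar\gamma:=\sqrt{N/m}\,/\ln N$.
\end{enumerate}
\end{defn}

\begin{rem}
Condition (i) covers both starting points used in \cite{GGSY}. The cap $\bar\gamma$ is $N/\ln N$ times the stepsize of Lemma \ref{lem:upper}. It also exceeds $1/m$, where the term $\gamma mn$ in the gap bound of \cite{GGSY} already has the trivial order $n$.
\end{rem}

\begin{thm}\label{thm:online}
There is an absolute constant $c_0>0$ with the following property. For all $m\ge5$, $n\ge2000m$ and $K\ge1$ there is an LP $\mathcal P(m,n,K)$ that satisfies \textbf{A1} to \textbf{A3} with $\underline d=0.07$, $\bar d=0.08$, $\bar a=4$ and $\bar c=9$. For every admissible run on this LP, with probability at least $1-1/N$,
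\[
\rho(x)+8v(x)\ \ge\ c_0\sqrt{mn/K}\qquad\text{for all }x\in[0,1]^n\text{ with }\supp x\subseteq\supp\hat x .
\]
Moreover, $\E[\rho(\hat x)+8v(\hat x)]$ and $\E[\gap(\supp\hat x)]$ are at least $\frac12c_0\sqrt{mn/K}$.
\end{thm}

\begin{rem}
The theorem constrains only the support of $x$. It therefore applies to weighted averages of the copies, to discarding a burn-in period, and to an exact re-solve on the accepted columns.
\end{rem}

\begin{rem}
The idea of the proof is as follows. Some columns that the optimum needs look attractive only after one dual coordinate has risen by a constant. That coordinate rises at rate at most $\theta\gamma_k$ relative to the others, where $\theta$ is a small multiple of $\sqrt{m/N}$. It rises only while the algorithm tells apart two kinds of columns whose reduced costs differ by $O(\theta)$. Steps of size $O(\theta/m)$ move it by only $O(N\theta^2/m)$ in total. Larger steps shift the sum of the $m$ prices by more than $\theta$, and this blurs the two kinds. A potential function extends the argument to any adaptive mixture of small and large steps.
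\end{rem}

\section{Limits of Sifting}\label{sec:sifting}

Sifting starts from a set $W_0\subseteq[n]$. For $t=0,1,\dots$ it takes any minimizer $p^t$ of $F_{W_t}$ and sets
\begin{equation}\label{eq:sift}
W_{t+1}=W_t\cup\{j:r_j(p^t)>0\}.
\end{equation}
This is the sifting procedure of \cite{GGSY}, applied to the box-constrained LP. The warm start used there is $W_0=\{j:\hat x_j\ge1/K\}$, which equals $\supp\hat x$ for the explicit update.

\subsection{Linear Convergence}

\begin{thm}\label{thm:radon}
For every box-constrained LP with $b>0$, every $W_0$ and every $t\ge1$,
\[
\gap(W_{t+m})\le\tfrac12\gap(W_t).
\]
Under \textbf{A1} and \textbf{A2}, also $\gap(W_t)\le Cn/t$. Both bounds remain true if further columns are added in \eqref{eq:sift}.
\end{thm}

The proof uses Radon's theorem to write one dual vector as a convex combination of two disjoint groups of iterates. The columns added in a given round are then controlled by the group that omits that round.

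\begin{rem}
Suppose the data are integers, $|c_j|\le\bar c$, and all subdeterminants of $A$ are at most $\Lambda\ge1$ in absolute value. Each $\opt(W)$ is then a fraction with denominator at most $\Lambda$, so a positive gap is at least $\Lambda^{-2}$. Hence $W_t$ supports an optimal solution once $t>m\log_2(2n\bar c\Lambda^2)$.
\end{rem}

\subsection{An Example with Two Rows}
No function of $m$ alone bounds the number of rounds.

\begin{thm}\label{thm:two}
For every $D\ge1$ there is a box-constrained LP with two rows, $n=2D+2$ columns and positive data $A,b,c$, together with a set $W_0$, such that sifting adds exactly one column in each of $D$ rounds and
\[
\gap(W_t)=\tfrac1{45}\big(18^{-t}-18^{-D}\big),\qquad 0\le t\le D .
\]
\end{thm}

\subsection{Sifting after the Online Phase}
The LP $\mathcal P(m,n,K)$ contains about $m/3$ copies of the two-row example. The online phase accepts none of their columns, and each sifting round advances at most one copy.

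\begin{thm}\label{thm:main}
Let $m\ge5$, $n\ge2000m$, $K\ge1$ and $\mathcal E=\min\{\sqrt{mn/K},\,n/m\}$.
\begin{enumerate}[label=(\alph*)]
\item Assume \textbf{A1} and \textbf{A2}, run either update as in Lemma \ref{lem:upper}, and let $W_0=\supp\hat x$. Then $\E[\gap(W_t)]\le C\sqrt{mn/K}\;2^{-t/m}$ for all $t\ge0$, and
\[
\E[\gap(W_t)]\le C\,\mathcal E\,2^{-t/m}\qquad\text{for all }t\ge m .
\]
\item There is an absolute constant $c_1>0$ such that every admissible run on $\mathcal P(m,n,K)$ has the following property with probability at least $1-1/N$. For every $W_0\subseteq\supp\hat x$ and every choice of the minimizers $p^t$,
\[
\gap(W_t)\ge c_1\,\mathcal E\,2^{-30t/m}\qquad\text{for all }0\le t\le n/10 .
\]
\end{enumerate}
\end{thm}

\begin{rem}
If $nK\ge m^3$, then $\mathcal E=\sqrt{mn/K}$. In this range, even $m$ rounds of exact solving and full pricing improve the worst-case guarantee of the online phase by only a constant factor.
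\end{rem}

\begin{rem}\label{rem:stab}
Dual stabilization in \cite{GGSY} prices at $\alpha p^t+(1-\alpha)\hat y$, with $\alpha=0.4$ and an anchor $\hat y$ from the online phase. Theorem \ref{thm:main} is unchanged if each round \emph{also} adds the columns of positive reduced cost at this point, for any $\alpha\in[0,1]$ and any convex combination $\hat y$ of the online iterates. In Theorem \ref{thm:two} one may even price \emph{only} at this point, with $\alpha=0.4$ and the exact dual optimum as anchor. The first $D-2$ rounds stay the same.
\end{rem}

\section{Conclusions}
Under the assumptions of \cite{GGSY}, with $m\ge5$ and $n\ge2000m$, the rate $\sqrt{mn/K}$ is the best that admissible runs of the two updates can guarantee, even after re-solving. Sifting then improves the worst-case gap geometrically, on a time scale of $\Theta(m)$ rounds. We have not optimized the constants, and the constants $1$ and $30$ in the exponents do not match. The online lower bound says nothing about multiplicative updates, row-dependent stepsizes, or methods that keep a state for each column. We do not know whether it holds with a nonnegative matrix.

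\newpage
\appendix
\section*{Appendix}

\paragraph{Structure of the Appendix}
\textbf{Section \ref{app:upper}} lists three classical tools and proves the upper bounds. \textbf{Section \ref{app:lower}} builds the hard instances and proves the lower bounds.

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Auxiliary Results}
\begin{itemize}[leftmargin=14pt,itemsep=1pt]
\item \textbf{Radon's theorem} \cite{Radon}. Any list of $m+2$ points in $\R^m$ can be split into two nonempty parts whose convex hulls intersect.
\item \textbf{Hoeffding's inequality} \cite{Hoeffding}. Draw $L$ items without replacement from a population of zeros and ones. The sample mean differs from the population mean by more than $a$ with probability at most $2e^{-2La^2}$.
\item \textbf{Ville's inequality} \cite{Ville}. A nonnegative supermartingale that starts at $1$ ever reaches the value $a$ or more with probability at most $1/a$.
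\end{itemize}

\subsection{Proof of Lemma \ref{lem:upper}}
Put $\gamma=1/\sqrt{mN}$, $M=\sqrt m(\bar a+\bar d)$ and $u^k=a_{j_k}x^k-d$. Then $\|u^k\|\le M$, $\|\tilde y^k-y^k\|\le\gamma M$, and
\begin{equation}\label{eq:energy}
\|y^{k+1}\|^2\le\|y^k\|^2+2\gamma\ip{y^k}{u^k}+\gamma^2M^2 .
\end{equation}

\emph{Dual iterates.} By \eqref{eq:test}, $\ip{a_{j_k}x^k}{\tilde y^k}\le\bar c$. Hence $\ip{y^k}{u^k}\le\bar c+\gamma M^2-\underline d\|y^k\|$. By \eqref{eq:energy}, the norm cannot grow while it exceeds $(\bar c+\frac32\gamma M^2)/\underline d$. One step changes it by at most $\gamma M$, so
\[
\|y^k\|\le R:=(\bar c+\tfrac32\gamma M^2)/\underline d+\gamma M\le C .
\]

\emph{Violation.} Summing $\gamma u^k\le y^{k+1}-y^k$ gives $A\hat x-b\le y^{N+1}/(\gamma K)$. Thus $v(\hat x)\le R\sqrt{mn/K}$.

\emph{Gap.} Let $x^*$ be optimal and put $u_j^*=a_jx_j^*-d$. By \eqref{eq:test}, $x^kr_{j_k}(\tilde y^k)\ge x^*_{j_k}r_{j_k}(\tilde y^k)$. Therefore
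\[
c_{j_k}(x^*_{j_k}-x^k)\le\ip{\tilde y^k}{u^*_{j_k}-u^k}\le\ip{y^k}{u^*_{j_k}}-\ip{y^k}{u^k}+2\gamma M^2 .
\]
Telescoping \eqref{eq:energy} gives $-\sum_k\ip{y^k}{u^k}\le\gamma NM^2/2$. Given the past, the expectation of $u^*_{j_k}$ is the mean $\bar u_k$ of the vectors $u^*_j$ over the $N-k+1$ unread copies. These copies are a uniform sample without replacement, so $\E\|\bar u_k-\bar u_1\|^2\le M^2/(N-k+1)$. Also $\bar u_1=(Ax^*-b)/n\le0$. It follows that $\E\ip{y^k}{u^*_{j_k}}\le RM/\sqrt{N-k+1}$. Summing over $k$,
\[
K\,\E[\rho(\hat x)]\le2RM\sqrt N+\tfrac52\gamma NM^2\le C\sqrt{mN}.
\]

\emph{Support.} With $\kappa=R/(\gamma Kn\underline d)$ we have $A\hat x\le(1+\kappa)b$, so $\hat x/(1+\kappa)$ is feasible. Hence $\gap(\supp\hat x)\le\rho(\hat x)+\kappa n\bar c$, and $\kappa n\le C\sqrt{mn/K}$. \qed

\subsection{Proof of Theorem \ref{thm:radon}}
Let $\varphi_s(y)=\sum_{j\in W_{s+1}\setminus W_s}[r_j(y)]_+$. This function is convex and nonnegative. Every column outside $W_{u+1}$ has nonpositive reduced cost at $p^u$, so
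\begin{equation}\label{eq:zero}
\varphi_s(p^u)=0\qquad\text{for }s>u .
\end{equation}
For $t\le u\le t+m$ we also have
\begin{equation}\label{eq:value}
F_{W_t}(p^u)+\sum_{t\le s<u}\varphi_s(p^u)=\opt(W_u)\le\opt(W_{t+m}).
\end{equation}
Apply Radon's theorem to $p^{t-1},\dots,p^{t+m}$. We obtain a partition $I\cup J$ of $\{t-1,\dots,t+m\}$, labelled so that $t-1\in J$, and a point $y\ge0$ in the convex hulls of both $\{p^u:u\in I\}$ and $\{p^u:u\in J\}$. Columns outside $W_{t+m+1}$ have nonpositive reduced cost at all these points, and hence at $y$. Therefore
\[
\opt([n])\le F_{[n]}(y)=f_1(y)+f_2(y),\qquad f_1=F_{W_t}+\sum_{s\in J,\ s\ge t}\varphi_s,\qquad f_2=\sum_{s\in I}\varphi_s .
\]
If $u\in I$, then $\varphi_u$ does not occur in $f_1$. So \eqref{eq:zero} and \eqref{eq:value} give $f_1(p^u)\le\opt(W_{t+m})$.

If $u\in J$, then $\varphi_u$ does not occur in $f_2$. We have $f_2(p^{t-1})=0$, and for $u\ge t$,
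\[
f_2(p^u)\le\sum_{t\le s<u}\varphi_s(p^u)\le\opt(W_{t+m})-F_{W_t}(p^u)\le\opt(W_{t+m})-\opt(W_t).
\]
By convexity both bounds hold at $y$. Hence $\opt([n])\le2\opt(W_{t+m})-\opt(W_t)$, which is the first claim.

For the second claim, $n\underline d\,\|p^s\|_1\le F_{W_s}(p^s)\le F_{W_s}(0)\le n\bar c$. Thus
\[
\gap(W_s)\le F_{[n]}(p^s)-F_{W_s}(p^s)=\varphi_s(p^s)\le|W_{s+1}\setminus W_s|\;\bar c\,(1+\bar a/\underline d).
\]
Sum over $s<t$ and use that $\gap(W_s)$ is nonincreasing. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}
Theorem \ref{thm:radon} gives $\gap(W_t)\le2^{1-t/m}\gap(W_0)$ for $t\ge0$. It also gives $\gap(W_t)\le2^{2-t/m}\gap(W_m)$ for $t\ge m$, and $\gap(W_m)\le Cn/m$. Lemma \ref{lem:upper} bounds $\E[\gap(W_0)]$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\paragraph{Plan of the proof}
We describe each column by its reduced cost, which is an affine function of the dual vector. The proof has four steps.
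\begin{itemize}[leftmargin=14pt,itemsep=0pt]
\item Build a small block on which sifting finds one column per round.
\item Join $\Theta(m)$ blocks into an LP $\mathcal P^\circ$, and compute the dual solutions that sifting meets.
\item Show that an admissible run accepts no column of any block.
\item Perturb the objective to obtain \textbf{A3}, and collect the bounds.
\end{itemize}

\subsection{The Block and Proof of Theorem \ref{thm:two}}
Fix $D\ge1$ and let $s_\ell=3^{-\ell-1}$. For real $w_0,w_1,w_2$ define
\[
g_\ell=s_\ell w_2-w_1-s_\ell^2w_0\quad(0\le\ell\le D+1),\qquad h_\ell=\tfrac23s_\ell w_2-w_1\quad(0\le\ell<D).
\]
For $0\le k\le D$ define
\[
H_k=w_1-\tfrac2{15}w_2+\sum_{\ell=0}^{D+1}2^{1-\ell}[g_\ell]_++\sum_{\ell<k}2^{-\ell-1}[h_\ell]_+,\qquad \delta_k=\tfrac15\,2^{-k}s_k^2=\frac{18^{-k}}{45}.
\]

\begin{lem}\label{lem:block}
If $w_0\ge0$, then $H_k\ge-\delta_kw_0$. Equality holds if and only if
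\begin{equation}\label{eq:ray}
w_1=\tfrac13s_k^2w_0,\qquad w_2=\tfrac43s_kw_0 .
\end{equation}
At such a point with $w_0>0$, we have $h_\ell>0$ for $\ell\le k$ and $h_\ell<0$ for $\ell>k$.
\end{lem}

\begin{proof}
Summing two geometric series, and using $s_{k+1}=s_k/3$, we get
\begin{align*}
w_1-\tfrac2{15}w_2+\sum_{\ell<k}2^{-\ell-1}h_\ell&=2^{-k}\big(w_1-\tfrac25s_kw_2\big),\\
2^{-k}\big(\tfrac1{10}g_k+\tfrac9{10}g_{k+1}\big)&=2^{-k}\big(\tfrac25s_kw_2-w_1\big)-\delta_kw_0 .
\end{align*}
The left sides add up to $-\delta_kw_0$. The coefficients of $g_k$ and $g_{k+1}$ here are positive and strictly smaller than their weights $2^{1-k}$ and $2^{-k}$ in $H_k$. Hence $H_k\ge-\delta_kw_0$, and equality forces $g_k=g_{k+1}=0$, which is \eqref{eq:ray}. At the point \eqref{eq:ray},
\[
g_\ell=-w_0(s_\ell-s_k)(s_\ell-s_{k+1})\le0,\qquad h_\ell=\tfrac19w_0s_k(8s_\ell-3s_k).
\]
This gives the signs of $h_\ell$, and it shows that equality does hold there.
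\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Substitute $(w_0,w_1,w_2)=(1,\,y_1+y_2-1,\,y_2)$. Then
\[
g_\ell=(1-s_\ell^2)-y_1-(1-s_\ell)y_2,\qquad h_\ell=1-y_1-(1-\tfrac23s_\ell)y_2 .
\]
Take $b=(1,\frac{13}{15})$ and the columns with reduced costs $2^{1-\ell}g_\ell$ and $2^{-\ell-1}h_\ell$. All data are positive. Let $W_0$ consist of the $g$-columns. If $W_k$ consists of these and $h_0,\dots,h_{k-1}$, then $F_{W_k}=1+H_k$. The point \eqref{eq:ray} has $y_1,y_2>0$, so it is the unique minimizer $p^k$, and $\opt(W_k)=1-\delta_k$. For $k<D$, the only missing column of positive reduced cost at $p^k$ is $h_k$.
\end{proof}

For the last claim of Remark \ref{rem:stab}, let $k\le D-3$. The column $h_k$ is positive at both $p^k$ and $p^D$. For $\ell>k$, the value of $h_\ell$ at $0.4p^k+0.6p^D$ is at most $(-0.4s_k^2+4.8s_ks_D)/27<0$.

\subsection{The Hard Instance}
Let $q=\lfloor(m-2)/3\rfloor$, so that $q\ge m/7$. We construct an LP with $3q+2$ rows. The remaining rows, at most two, are zero rows with right-hand side $0.07n$, and they affect neither algorithm. Replacing $m$ by $3q+2$ can only raise the cap $\bar\gamma$, and it changes $\sqrt{mn/K}$ and $\mathcal E$ by constant factors. So from now on $m=3q+2$.

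Write the dual vector as $y=(y_0,y_1,w^1,\dots,w^q)$ with $w^i=(w^i_1,w^i_2,w^i_3)$, and let $e_0,e_1$ be the unit vectors of $y_0,y_1$. Put $w^i_0=w^i_1+w^i_2+w^i_3$, so that $g_\ell(w^i)$, $h_\ell(w^i)$ and $H_k(w^i)$ are defined. Let
\[
\omega=\sum_{i=1}^qw_0^i,\qquad S=y_0+y_1+\omega,\qquad G=y_0-\omega-1 .
\]
Thus $S$ is the sum of all coordinates of $y$. Set
\[
\theta=10^{-8}\sqrt{m/N},\qquad n_+=\lfloor n/16\rfloor,\qquad n_-=\lfloor n/2\rfloor,\qquad D=\lceil n/(10q)\rceil+1 .
\]
Fix $\Delta\in[\theta n/256,\ \theta n/128]$ such that $\Delta/\theta$ is not an integer, and set
\[
\varepsilon=\min\Big\{\frac\Delta{25},\frac n{100q}\Big\},\qquad\zeta=\min\Big\{\frac\Delta4,\frac1{N^2}\Big\},\qquad\beta_i=1-\frac{i-1}{2q}\in\big(\tfrac12,1\big].
\]
The right-hand side is given by
\[
\ip by=B\,S+(\theta n_+-\Delta)\,y_0+\zeta\omega ,
\]
where $B\in[0.07n,\,0.079n]$ is fixed below.

A \emph{bundle} $(u;r)$ consists of $\lceil u\rceil$ identical columns with reduced cost $\frac u{\lceil u\rceil}r$. It contributes $u[r]_+$ to $F_W$, and we call $u$ its weight. The columns of $\mathcal P^\circ$ are as follows, where $i$ ranges over $[q]$.
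\begin{itemize}[leftmargin=14pt]
\item \textbf{Ballast.} There are $n_+$ \emph{plus} columns with reduced cost $8-S+\theta(9-y_0)$, and $n_-$ \emph{minus} columns with reduced cost $8-S$.
\item \textbf{Frame.} This consists of the bundle $(\Delta;G)$ and the bundles
\[
\Big(\varepsilon;\ w_0^i+\beta_i\big(w^i_1-\tfrac2{15}w^i_2\big)+\tfrac2qG\Big),\qquad
\Big(2^{1-\ell}\varepsilon;\ \beta_ig_\ell(w^i)+\tfrac2qG\Big)\quad(0\le\ell\le D+1).
\]
\item \textbf{Hard columns.} For $0\le\ell<D$, the hard bundle number $\ell q+i$ is $\big(2^{-\ell-1}\varepsilon;\ \beta_ih_\ell(w^i)\big)$.
\item \textbf{Padding.} All remaining columns have reduced cost $-1$.
\end{itemize}
The frame bundles of one block have total weight at most $5\varepsilon$, and its hard bundles have total weight at most $\varepsilon$. The number of frame and hard columns is therefore at most
\[
\Delta+1+q(6\varepsilon+2D+3)\le\Delta+1+0.26n+7q<7n/16,
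\]
so everything fits into $n$ columns. Assumptions \textbf{A1} and \textbf{A2} hold with the constants of Theorem \ref{thm:online}. In each row, the absolute values of the frame and hard entries sum to at most $\Delta+10\varepsilon+12\varepsilon\le2\Delta$.

It remains to fix $B$. For each $W$, the value $\opt(W)$ is a concave piecewise linear function of $B$, and $S(p)$ is a supergradient of it for every minimizer $p$ of $F_W$. We choose $B$ different from the finitely many breakpoints of these functions. Then \emph{all minimizers of $F_W$ have the same value of $S$}.

\subsection{Tracking the Sifting Iterates}
A \emph{ballast set} is any set of ballast columns. For $0\le\tau\le qD$, a set has \emph{type $\tau$} if it consists of all plus columns, some minus columns, the frame, and the hard bundles $1,\dots,\tau$. Let $V_\tau$ be the set of type $\tau$ that contains all minus columns. Write $\tau=kq+i-1$ with $i\in[q]$, and define
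\[
\pi_\tau=\zeta+\varepsilon(1-\beta_i\delta_k)\in(0,\Delta/2],\qquad Z=8B+9\theta n_+ .
\]

\begin{lem}\label{lem:duals}
In $\mathcal P^\circ$, let $W$ be a ballast set or a set of type $\tau$. Then $F_W$ has a unique minimizer $p$, and all plus columns have positive reduced cost at $p$. Moreover:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $W$ is a ballast set, then at $p$ the hard columns have reduced cost zero, and the reduced costs of the frame columns are all positive or all negative.
\item If $W$ has type $\tau<qD$, then the hard columns outside $W$ with positive reduced cost at $p$ form either the bundle $\tau+1$ or the empty set.
\item If $W=V_\tau$, then $\opt(W)=Z-\frac92\Delta+\frac72\pi_\tau$ and $\|p\|<6$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that a minimizer $p$ has $S>8$. By complementary slackness, a primal optimum uses no minus column. It then uses at most $(1+\theta)n_++2\Delta<B$ of each row. All rows are slack, so $p=0$, a contradiction. We may therefore restrict to $S\le8$. In this region the minus columns have nonnegative reduced cost, and the plus columns have reduced cost at least $\theta$. Let $W$ contain $\nu_+$ plus columns and $\nu_-$ minus columns.

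\emph{Ballast sets.} Here $F_W$ is affine on the region. The coefficient of $y_1$ is $B-|W|$. The coefficient of each block coordinate is larger by $\zeta$. The coefficient of $y_0$ differs from that of $y_1$ by $\theta(n_+-\nu_+)-\Delta\ne0$. So all minimizers lie on the $y_0$-axis, or all lie on the $y_1$-axis. They share the same $S$, so there is only one, and it is $0$, $8e_0$ or $8e_1$. At these points $\omega=0$ and $G\in\{-1,7\}$. This proves (i).

\emph{Type $\tau=kq+i-1$.} On the region,
\begin{equation}\label{eq:split}
F_W(y)=Z+(n_++\nu_--B)(8-S)+\Psi(y),
\end{equation}
where $\Psi$ is the sum of $-\Delta y_0+\zeta\omega$ and the hinge terms of the frame and hard columns in $W$. We minimize $\Psi$ for fixed $S$.

The set $W$ contains $k_{i'}=k+1$ hard bundles of each block $i'<i$, and $k_{i'}=k$ hard bundles of each block $i'\ge i$. Hence $\beta_{i'}\delta_{k_{i'}}$ has its unique maximum at $i'=i$. Without the terms $\frac2qG$, the first frame bundle of each block has nonnegative reduced cost, and the blocks contribute
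\[
\varepsilon\sum_{i'=1}^q\big(w_0^{i'}+\beta_{i'}H_{k_{i'}}(w^{i'})\big)\ \ge\ \varepsilon(1-\beta_i\delta_k)\,\omega .
\]
By Lemma \ref{lem:block}, equality holds exactly when $w^i$ satisfies \eqref{eq:ray} and all other blocks vanish. Restoring the terms $\frac2qG$ lowers the contribution by at most $5\varepsilon q\cdot\frac2q[-G]_+$. Thus
\[
\Psi\ge-\Delta y_0+\pi_\tau\omega+\Delta[G]_+-10\varepsilon[-G]_+ .
\]
Substitute $2y_0=S-y_1+1+G$ and $2\omega=S-y_1-1-G$, and put $\Phi(S)=\frac12\big(\pi_\tau(S-1)-\Delta(S+1)\big)$. Since $0<\pi_\tau\le\Delta/2$ and $\varepsilon\le\Delta/25$,
\begin{equation}\label{eq:psi}
\Psi\ \ge\ \Phi(S)+\tfrac{\Delta-\pi_\tau}2\,y_1-\tfrac{\Delta+\pi_\tau}2\,G+\Delta[G]_+-10\varepsilon[-G]_+\ \ge\ \Phi(S)+\tfrac\Delta{10}\big(y_1+|G|\big).
\end{equation}
If $S\ge1$, exactly one point attains $\Phi(S)$. It has $y_1=0$ and $y_0=(S+1)/2$, its block $w^i$ satisfies \eqref{eq:ray} with $w_0^i=(S-1)/2$, and its other blocks vanish. This point is nonnegative because $\frac13s_k^2+\frac43s_k<1$. If $S<1$, then $Se_0$ is the unique minimizer, because $\Psi\ge-\Delta y_0$ everywhere and $\Psi(Se_0)=-\Delta S$.

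All minimizers of $F_W$ share the same $S$, so $p$ is unique. The hard columns of a vanishing block have reduced cost zero. If $w^i\neq0$, Lemma \ref{lem:block} shows that the only missing hard bundle of block $i$ with positive reduced cost is number $kq+i=\tau+1$. This proves (ii).

For $W=V_\tau$ we have $n_++\nu_->B$, and $\Phi$ is decreasing. By \eqref{eq:split} and \eqref{eq:psi}, the minimum is $Z+\Phi(8)$, and it is attained with $y_0=\frac92$, $y_1=0$ and $\omega=\frac72$. This proves (iii).
\end{proof}

\subsection{Tracking the Online Iterates}

\begin{lem}\label{lem:run}
Lower each $c_j$ in $\mathcal P^\circ$ by an amount in $(0,\theta)$, and consider an admissible run on the resulting LP. With probability at least $1-1/N$, every column outside the ballast has negative reduced cost at all of $y^1,\dots,y^{N+1}$. In that case $\supp\hat x$ is a ballast set.
\end{lem}

\begin{proof}
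We analyze a \emph{reference run}. It uses the same order and the same stepsizes, but sets $x^k=0$ in \eqref{eq:update} whenever $j_k$ is not ballast. Step 4 shows that it equals the true run with the stated probability.

Let $P_k$ indicate that $j_k$ is a plus column, and let $Q_k$ indicate that $j_k$ is ballast. The rows of $y_0$ and $y_1$ satisfy $d_0-d_1=(\theta n_+-\Delta)/n\ge0.054\,\theta$. So $z_k=y_0^k-y_1^k$ satisfies $z_1=0$ and
\begin{equation}\label{eq:lindley}
z_{k+1}\le\max\big\{0,\ z_k+\theta\gamma_k(x^kP_k-0.054)\big\}.
\end{equation}
Indeed, $z_{k+1}\le0$ if $y_0^{k+1}=0$. Otherwise the projection leaves $y_0$ unchanged and can only raise $y_1$. Our goal is to prove $z_k\le\frac12$ for all $k$.

\medskip
\emph{Step 1: the level.} Call $(S(y)-8+\theta)/m$ the \emph{level} of $y$. Let $\sigma_k$ be the level of $y^k$, and put $\chi=10\theta/m$. By \eqref{eq:test}, a ballast column gets $x^k=1$ if the test point has level at most $0$, and it gets $x^k=0$ if that level is at least $\chi$. Projection only raises coordinates, so with $\bar d=0.08$,
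\begin{equation}\label{eq:level}
\sigma_{k+1}\ge\sigma_k+\gamma_k(x^k-\bar d).
\end{equation}
The level starts at most at $1$. It rises only in a step with $x^k>0$, and after such a step it is at most $\chi+2\bar\gamma$. Hence $-2\le\sigma_k\le1+2\bar\gamma$ throughout. The potential
\[
\psi(\sigma)=\min\{-\sigma/8,\ -\sigma/2\}
\]
therefore varies by at most $1+\bar\gamma$ along the run.

\medskip
\emph{Step 2: one step.} We drop the index $k$ and write $\sigma'=\sigma_{k+1}$. We claim that
\begin{equation}\label{eq:step}
\gamma(xP-0.054)+\psi(\sigma')-\psi(\sigma)\le\gamma\xi+\chi ,
\end{equation}
where $\xi$ is an affine function of $(P,Q)$, given below, whose coefficients are determined by the past. For the implicit update, $x>0$ implies $\sigma'<\chi$, so \eqref{eq:level} gives
\begin{equation}\label{eq:implicit}
x>0\quad\Rightarrow\quad\gamma x\le\gamma\bar d-\sigma+\chi .
\end{equation}

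\emph{Case 1: $\sigma\le0$.} Let $\mu=1-\bar d$ for the explicit update, and $\mu=\min\{1-\bar d,-\sigma/\gamma\}$ for the implicit update. Then
\[
\sigma'-\sigma\ge\gamma(\mu Q-\bar d),\qquad\gamma xP\le\gamma(\bar d+\mu)P+\chi .
\]
The first inequality follows from \eqref{eq:level} if $Q=0$ or $x=1$. In the remaining case the update is implicit and $\sigma'>0$, so $\sigma'-\sigma\ge\gamma\mu$. The second inequality follows from $x\le1$ if $\mu=1-\bar d$, and from \eqref{eq:implicit} otherwise. Since $\psi(\sigma')-\psi(\sigma)\le-(\sigma'-\sigma)/8$, we may take
\[
\xi=(\bar d+\mu)P-\mu Q/8+\bar d/8-0.054 .
\]

\emph{Case 2: the update is implicit and $\sigma>0$, or it is explicit and $\sigma\ge\chi$.} Then $\gamma xP\le\gamma\bar dP+\chi$, either by \eqref{eq:implicit} or because $x=0$. Also $\psi(\sigma')-\psi(\sigma)\le-(\sigma'-\sigma)/2\le\gamma\bar d/2$. We take
\[
\xi=\bar dP+\bar d/2-0.054 .
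\]

\emph{Case 3: the update is explicit and $0<\sigma<\chi$.} Then $-\psi(\sigma)\le\chi/2$ and $\sigma'\ge\gamma(x-\bar d)$. If $xP=1$, then $\psi(\sigma')\le-\gamma(1-\bar d)/2$. If $xP=0$, then $\psi(\sigma')\le\gamma\bar d/8$. We take
\[
\xi=(1+\bar d)P/2+\bar d/8-0.054 .
\]

This proves \eqref{eq:step}, with $|\xi|\le1$ in all cases. Call a step \emph{typical} if, given the past, the means of $P$ and $Q$ are within $10^{-3}$ of $\frac1{16}$ and $\frac9{16}$. At these two nominal values, the mean of $\xi$ is at most $-0.039$, $-0.009$ and $-0.010$ in the three cases. On a typical step it is therefore at most $-0.008=-1/125$.

\medskip
\emph{Step 3: concentration.} Note that $\theta\bar\gamma=10^{-8}/\ln N$. Let $a=\gamma_k/(125\bar\gamma)\le1/125$. On a typical step,
\[
\E[e^{a\xi_k}\mid\text{past}]\le1-a/125+a^2\le1 .
\]
Whether a step is typical is determined by the past. So, from any fixed starting index, the process $\exp\big(\sum_{\text{typical }k}\gamma_k\xi_k/(125\bar\gamma)\big)$ is a supermartingale. Apply Ville's inequality and take a union bound over the starting index. The sum of $\gamma_k\xi_k$ over the typical steps of every interval is at most $1/(8\theta)$, except with probability $N\exp(-1/(1000\,\theta\bar\gamma))\le N^{-5}$.

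Let $L=1/(8\theta\bar\gamma)$. The fractions of plus columns and of ballast columns are within $2/n\le2\cdot10^{-4}$ of their nominal values. By Hoeffding's inequality with deviation $5\cdot10^{-4}$, a step with at least $L$ unread copies fails to be typical with probability at most $4N^{-6}$. There are fewer than $L$ other steps, and they contribute at most $L\bar\gamma=1/(8\theta)$ to any sum of the $\gamma_k\xi_k$.

Now sum \eqref{eq:step}. With probability at least $1-5N^{-5}\ge1-1/N$, every interval $I$ of steps satisfies
\[
\theta\sum_{k\in I}\gamma_k(x^kP_k-0.054)\le\tfrac18+\tfrac18+\theta N\chi+\theta(1+\bar\gamma)\le\tfrac12 .
\]
Here we used $\theta N\chi=10^{-15}$. By \eqref{eq:lindley}, $z_k\le\frac12$ for all $k$ on this event.

\medskip
\emph{Step 4: the other columns.} In the reference run all $3q$ block coordinates receive the same updates, so they share a value $\bar w\ge0$. Their entries of $d$ exceed $d_1$ by $\zeta/n$. Hence $y_1-\bar w\le N\bar\gamma\zeta/n\le\frac14$. On the event of Step 3, every iterate thus has $y_0\le\bar w+\frac34$ and
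\[
G=y_0-3q\bar w-1<-2q\bar w\le0 .
\]
At $w^i=(\bar w,\bar w,\bar w)$ we have $g_\ell\le0$, $h_\ell\le0$ and $w_0^i+\beta_i(w^i_1-\frac2{15}w^i_2)\le4\bar w$. So in $\mathcal P^\circ$ every column outside the ballast has nonpositive reduced cost at every reference iterate. After the $c_j$ are lowered, these reduced costs are negative.

By induction on $k$, the true run equals the reference run. This is immediate for the explicit update. For the implicit update on a column outside the ballast, the next reference iterate minimizes the proximal objective without its hinge term. The hinge term is nonnegative and vanishes there. So this point is also the unique minimizer of the full objective, and \eqref{eq:test} gives $x^k=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:online} and Theorem \ref{thm:main}(b)}

\paragraph{The perturbation}
Give the columns of hard bundle $\tau$ rank $\tau$, and give all other columns rank $0$. Let $\lambda>0$ be small. We obtain $\mathcal P(m,n,K)$ from $\mathcal P^\circ$ by lowering each $c_j$ of rank $\tau$ by some
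\[
\eta_j\in\big(\lambda^{qD+1-\tau},\ 2\lambda^{qD+1-\tau}\big).
\]
Any $m+1$ vectors $a_j$ are linearly dependent. So a failure of \textbf{A3} forces one of finitely many nontrivial linear equations on $c$, and we choose the $\eta_j$ to avoid all of them.

Let $W$ have type $\tau$, or let $W$ be a ballast set and put $\tau=0$. In $\mathcal P^\circ$, the function $F_W$ is convex and polyhedral with a unique minimizer $p$. It therefore grows at least linearly with the distance from $p$. The perturbation changes $F_W$ by at most $\sum_{j\in W}\eta_j$ at every point. Hence, as $\lambda\to0$, every new minimizer $p'$ satisfies $\|p'-p\|=O(\lambda^{qD+1-\tau})$. There are finitely many sets $W$, so for small $\lambda$ the following holds for all of them.
\begin{itemize}[leftmargin=14pt,itemsep=0pt]
\item A column whose reduced cost at $p$ was nonzero has a new reduced cost of the same sign at $p'$.
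\item A hard column outside $W$ whose reduced cost at $p$ was zero has new reduced cost at most $O(\lambda^{qD+1-\tau})-\lambda^{qD-\tau}<0$ at $p'$.
\end{itemize}
We take $\lambda$ so small that, in addition, all $\eta_j<\theta$ and the three strict inequalities marked $(*)$ below survive the perturbation.

\paragraph{Proof of Theorem \ref{thm:online}}
Let $U$ be the set of all ballast columns. In $\mathcal P^\circ$ we have $F_U(8e_0)=Z-8\Delta$. By Lemma \ref{lem:duals}(iii), $\opt([n])=\opt(V_{qD})\ge Z-\frac92\Delta$. Hence
\[
\opt([n])-F_U(8e_0)>3\Delta,\qquad\text{and every minimizer of }F_{[n]}\text{ has norm}<8.\tag{$*$}
\]
For $x\in[0,1]^n$ supported in a set $W$, and for any $y\ge0$,
\begin{equation}\label{eq:weak}
\ip cx=\sum_{j\in W}x_jr_j(y)+\ip y{Ax}\le F_W(y)+\|y\|\,v(x).
\end{equation}
On the event of Lemma \ref{lem:run} we have $\supp\hat x\subseteq U$. Taking $W=U$ and $y=8e_0$, every $x$ with $\supp x\subseteq\supp\hat x$ satisfies
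\[
\rho(x)+8v(x)\ge3\Delta\ge\tfrac3{256}\,10^{-8}\sqrt{mn/K}.
\]
Applied to a feasible $x$, this bounds $\gap(\supp\hat x)$. Finally, \eqref{eq:weak} with $W=[n]$ and an optimal $y$ shows that $\rho+8v$ is never negative. The bounds in expectation follow. \qed

\paragraph{Proof of Theorem \ref{thm:main}(b)}
On the event of Lemma \ref{lem:run}, $W_0$ is a ballast set. By Lemma \ref{lem:duals} and the two facts about $p'$, one round of sifting acts as follows.
\begin{itemize}[leftmargin=14pt,itemsep=0pt]
\item From a ballast set, it adds all missing plus columns, possibly some minus columns, and either the whole frame or none of it. The result is a ballast set or has type $0$.
\item From a set of type $\tau<qD$, it adds possibly some minus columns, and either hard bundle $\tau+1$ or no hard column. The result has type $\tau$ or $\tau+1$.
\end{itemize}
Let $t\le n/10$ and write $t=kq+i-1$ with $i\in[q]$. Then $k<D$ and $W_t\subseteq V_t$. By Lemma \ref{lem:duals}(iii), in $\mathcal P^\circ$,
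\[
\gap(V_t)=\tfrac72\varepsilon(\beta_i\delta_k-\delta_D)\ge\tfrac72\big(\tfrac12-\tfrac1{18}\big)\varepsilon\delta_k>\varepsilon\delta_k .\tag{$*$}
\]
So in $\mathcal P(m,n,K)$ we have $\gap(W_t)\ge\gap(V_t)\ge\frac\varepsilon{45}18^{-t/q}$. By its definition, $\varepsilon$ is at least an absolute constant times $\mathcal E$. For the original number of rows $m$ we have $q\ge m/7$, and $18^7<2^{30}$. This gives the stated bound. \qed

\medskip
It remains to justify the first claim of Remark \ref{rem:stab}. The upper bound holds because Theorem \ref{thm:radon} allows extra columns. For the lower bound, Lemma \ref{lem:run} shows that every column outside the ballast has negative reduced cost at $\hat y$. If such a column is positive at $\alpha p^t+(1-\alpha)\hat y$, it is already positive at $p^t$. So the extra pricing adds only ballast columns, and the two transitions above are unchanged.

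\end{document}
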